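\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cb}{\overline{c}}
\newcommand{\cbv}{\overline{\mathbf{c}}}
\newcommand{\db}{\overline{d}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Order-Optimal Bias for Consistent\\ Differentially Private CDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-based mechanisms give unbiased, $\varepsilon$-differentially private (DP) estimates of the cumulative distribution function (CDF) of $N$ samples in $K$ bins. Making such an estimate \emph{consistent}, i.e., a valid CDF, introduces bias. We determine how much of this bias is necessary, for $\varepsilon\le 1$. Measured in counts and in the $\ell_p$-norm averaged over bins, the least worst-case bias of a consistent $\varepsilon$-DP mechanism is $\Theta(\min\{p,\log K,\varepsilon N\}/\varepsilon)$, for every $p\in[1,\infty]$. One mechanism attains this for all $p$ at little cost in accuracy: given any mechanism with symmetric noise, it spends an extra fixed fraction of the privacy budget and adds $O(\log K/\varepsilon)$ to the root mean squared error, which is of order $\log^{3/2}K/\varepsilon$ for trees. In contrast, when $\log K$ and $\log(\varepsilon N)$ are large and of the same order, every consistent post-processing of every fixed tree with Laplace noise has $\ell_1$-bias $\Omega(\log K/(\varepsilon\log\log K))$, against the optimum $\Theta(1/\varepsilon)$. The same holds for every fixed Laplace matrix mechanism, provided that the final error is at most $\mathrm{polylog}(K)/\varepsilon$. For $K$ a power of two, these two bounds are tight up to a factor $O((\log\log K)^2)$.
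\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dwork06} limits what a published statistic can reveal about any one sample in a dataset. Users of such statistics often ask for two further properties. The output should be \emph{consistent}, meaning that it could have come from a real dataset. It should also be \emph{unbiased}, so that errors cancel when releases from many regions or time periods are averaged. The two requirements conflict already for a single non-negative count \cite{mason}, and the bias caused by post-processing has been studied in connection with census data \cite{zhu}.

In this work, we quantify the conflict for the cumulative distribution function (CDF) of $N$ samples lumped into $K$ bins. Our starting point is the work of Rameshwar, Tandon, and Sharma \cite{rts}. They optimize the branching factors and privacy budgets of the tree mechanism \cite{treedwork,treeshi}, which yields an unbiased estimate. They then project this estimate onto the set of consistent CDFs, in the spirit of \cite{hay}, and observe numerically that its error decreases. We ask how much bias this two-stage design must introduce, and whether another design can do better. Throughout, $0<\varepsilon\le1$, and errors are measured in counts and averaged over the bins.

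The \emph{error} of private CDF release is by now well understood. Trees have root mean squared error $O(\log^{3/2}K/\varepsilon)$. The leading constant was improved in \cite{apst} and, using general matrix mechanisms \cite{matrix}, in \cite{ak}. Harrison and Leeman \cite{hl} showed that this order is optimal for fixed $\varepsilon$ and large datasets (see also \cite{bdl} for the $\ell_\infty$-error). Less is known about the \emph{bias} of consistent outputs. For projected trees, and for the one-dimensional synthetic data of \cite{bsv}, the best guarantee we are aware of is the one implied by the error bound. The hierarchical counts of \cite{lps} are unbiased and add up correctly, but they need not be non-negative. Closest in spirit to our question is the work of Abowd et al.\ \cite{abowd}, who show that non-negativity forces a trade-off between the squared errors of point queries and of their sum.

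We first show that the least worst-case $\ell_p$-bias of a consistent $\varepsilon$-DP mechanism is
\[
\Theta\left(\min\{p,\log K,\varepsilon N\}/\varepsilon\right),\quad 1\le p\le\infty.
\]
In particular, the optimal $\ell_2$-bias does not grow with $K$. The upper bound comes from a new way of drawing one private sample from a dataset; private sampling was studied under the total variation distance in \cite{rsss}.

One sample is, of course, a very noisy estimate of a CDF. Our main construction (Theorem~\ref{thm:main}) achieves the same order of bias together with small error. It takes any mechanism with symmetric noise, such as the unbiased mechanisms in \cite{rts,apst,ak}, and makes it consistent using a small fixed fraction of the privacy budget. The error grows only by $O(\log K/\varepsilon)$, a lower-order term. The construction combines our sampler with the private partitioning of Dwork, Naor, Reingold, and Rothblum \cite{dnrr}, and with a least-squares step that is unbiased by symmetry.

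This mechanism takes additional measurements that are adapted to the data, and we then show that post-processing alone cannot replace them (Theorem~\ref{thm:post}). Suppose that $\log K$ and $\log(\varepsilon N)$ are large and of the same order. For every fixed tree with Laplace noise, of any shape and with any node budgets, every consistent post-processing has $\ell_1$-bias $\Omega(\log K/(\varepsilon\log\log K))$. The bound extends to all fixed Laplace matrix mechanisms, including that of \cite{ak}, if the final error is at most $\mathrm{polylog}(K)/\varepsilon$. Finally, for $K$ a power of two, isotonic regression on the binary tree comes within a factor $O((\log\log K)^2)$ of this bound (Proposition~\ref{prop:iso}). Thus, the best bias obtainable from the design in \cite{rts} exceeds the optimum by a factor $(\log K)^{1\pm o(1)}$ in this regime.

\section{Notation and Preliminaries}
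\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. The distribution $\Lap(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$. The point of $[a,b]$ closest to $x$ is $\clip_{[a,b]}(x)$. Besides the usual norms $\lVert\cdot\rVert_p$, we use the \emph{averaged} norms
\[
|\mathbf{v}|_p:=\Big(\frac1K\sum_{j=1}^K|v_j|^p\Big)^{1/p},\quad \mathbf{v}\in\mathbb{R}^K,
\]
with $|\mathbf{v}|_\infty:=\max_j|v_j|$. These are non-decreasing in $p$. All constants hidden by $O$, $\Omega$, and $\Theta$ in the theorems and proofs are absolute.

\subsection{Problem Formulation}
We use the setting of \cite{rts}, identifying each sample with its bin. A dataset is a tuple $\D\in[K]^N$, where $K\ge2$ and $N\ge 1$ are public. Its histogram is $\mathbf{c}$, and its cumulative counts are $\cb_j=c_1+\cdots+c_j$, with $\cb_0=0$. A mechanism $M$ outputs an estimate of $\cbv=(\cb_1,\ldots,\cb_K)$; dividing by $N$ gives an estimate of the CDF.

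\begin{definition}
A mechanism is \emph{consistent} if its output $\mathbf{h}$ is always an integer vector with $0\le h_1\le\cdots\le h_K=N$. It is \emph{symmetric} if, for every $\D$, the vector $M(\D)-\cbv$ has the same distribution as its negative.
\end{definition}

\begin{definition}
The \emph{$\ell_p$-bias} of $M$ and the \emph{error} of $M$ on $\D$ are, respectively,
\begin{align*}
B_p(M)&:=\max_{\D}\big|\E[M(\D)]-\cbv\big|_p,\\
R(M;\D)&:=\big(\E\,|M(\D)-\cbv|_2^2\big)^{1/2}.
\end{align*}
We also set $R(M):=\max_\D R(M;\D)$.
\end{definition}
The squared $\ell_2$-error studied in \cite{rts} equals $K R(M;\D)^2/N^2$. None of our lower bounds uses the integrality of $\mathbf{h}$.

\subsection{Differential Privacy}
Two datasets are neighbours if they differ in one sample. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(\D)\in Y]\le e^{\varepsilon}\Pr[M(\D')\in Y]$ for all neighbours $\D,\D'$ and all measurable $Y$. We freely use the Laplace mechanism, adaptive composition, post-processing, and group privacy \cite{dworkroth}.

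\begin{definition}
\label{def:strategy}
An \emph{$\varepsilon$-strategy} is a fixed real matrix $G$ whose columns $G_1,\ldots,G_K$ obey $\lVert G_x-G_{x'}\rVert_1\le\varepsilon$ for all $x,x'$. Its \emph{measurements} are $\mathbf{y}=G\mathbf{c}+\mathbf{Z}$, where $\mathbf{Z}$ has i.i.d.\ $\Lap(1)$ entries. It is an \emph{interval strategy} if each row is a multiple of the indicator of an interval of bins.
\end{definition}
The condition on the columns says exactly that $\mathbf{y}$ is $\varepsilon$-DP. Unequal noise levels are captured by scaling the rows. Hence, interval strategies include the level-uniform trees of \cite{rts}, as well as trees in which every node has its own branching factor and budget.

For comparison, we recall \cite[Thm.~1]{hl}: if $\varepsilon k$ exceeds an absolute constant, every $\varepsilon$-DP mechanism for the prefix sums of $k$ bits has worst-case mean squared error $\Omega(\log^3(\varepsilon k)/\varepsilon^2)$. Place sample $i$ in bin $i$ or bin $K$ according to the $i^{\text{th}}$ bit. It follows that every $\varepsilon$-DP mechanism has $R(M)=\Omega(\log^{3/2}(\varepsilon K)/\varepsilon)$ when $N\ge K-1$ and $\varepsilon K$ is large. Our proofs do not use this fact.

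\section{Simple Bounds on the Bias}
\label{sec:simple}
In this section, we identify the optimal bias when there is no constraint on the error.

\subsection{A Lower Bound Via Group Privacy}
The following is a packing argument in the style of \cite{ht,abowd}, applied to expectations.

\begin{theorem}
\label{thm:lower}
Let $0<\varepsilon\le1$. Every consistent $\varepsilon$-DP mechanism $M$ satisfies, for all $p\in[1,\infty]$,
\[
B_p(M)\ge\frac{\min\{p,\log K,\varepsilon N\}}{110\,\varepsilon}.
\]
\end{theorem}
\begin{proof}
Let $J=\min\{\lfloor e^p\rfloor,K-1\}$ and $w=\lfloor(K-1)/J\rfloor\ge K/(4J)$. For $i\in[J]$, let $H_i$ be the mean of the output over the block $\{(i-1)w+1,\ldots,iw\}$, and let $H_0=0$. By Jensen's inequality, the bias of each $H_i$ on any dataset is at most
\[
\beta:=(K/w)^{1/p}B_p(M)\le4e\,B_p(M).
\]
By consistency, $H_i-H_{i-1}\ge0$.

If all samples lie in bin $K$, then $\E[H_J]\le\beta$, so some $i$ has $\E[H_i-H_{i-1}]\le\beta/J$. Now move
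\[
m=\min\{N,\lfloor(1+\log J)/\varepsilon\rfloor\}
\]
samples to the first bin of block $i$. On the new dataset, $\E[H_i-H_{i-1}]\ge m-2\beta$. Group privacy gives $m-2\beta\le e^{\varepsilon m}\beta/J\le e\beta$, so that $\beta\ge m/5$. Finally, $1+\log J\ge\min\{p,\log K\}$, and hence $m\ge\min\{p,\log K,\varepsilon N\}/(2\varepsilon)$. The claim follows, since $40e<110$.
\end{proof}

\subsection{An Upper Bound Via One Private Sample}
Consider a histogram $\mathbf{d}$ on $w\ge1$ bins, with cumulative counts $\db_j$ and total $t=\db_w\ge0$. To sample from $\mathbf{d}$ without privacy, one draws a uniform rank in $[0,t]$ and counts the $\db_j$ below it. We perturb the rank and soften each comparison.

\begin{definition}
\label{def:sampler}
Let $\Phi$ be the distribution function of $\Lap(\sigma)$, and let
\[
Q(r):=\sum_{i=1}^{w-1}\Phi(r-\db_i).
\]
The \emph{$\sigma$-sampler} draws independent $U\sim\mathrm{Unif}[0,1]$ and $Z\sim\Lap(\sigma)$, and outputs $Y=\lceil Q(tU+Z)+\frac12\rceil\in[w]$.
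\end{definition}

\begin{lemma}
\label{lem:sampler}
The $\sigma$-sampler has the following properties.
\begin{enumerate}
\item If each of $\db_1,\ldots,\db_w$ increases by an amount in $[0,1]$, then the probability of each output changes by a factor in $[e^{-2/\sigma},e^{2/\sigma}]$.
\item For every $p\in[1,\infty)$,
\[
\sum_{j=1}^w\big|t\Pr[Y\le j]-\db_j\big|^p\le w\,(3p\sigma)^p.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $w=1$. Let $w\ge2$ and $\phi=\Phi'$. The map $Q$ is an increasing bijection from $\mathbb{R}$ to $(0,w-1)$. The density of $Q(tU+Z)$ at $x$ is
\[
\frac{\int_0^1\phi(r-tu)\,du}{\sum_{i<w}\phi(r-\db_i)},\quad\text{where } r=Q^{-1}(x).
\]
After the change in 1), the new function $\tilde Q$ obeys $Q(\cdot-1)\le\tilde Q(\cdot)\le Q(\cdot)$. Hence, for fixed $x$, the point $r$ increases by an amount in $[0,1]$. So do $tu$ and $\db_i$. Every argument of $\phi$ above thus moves by at most $1$, and the numerator and denominator each change by a factor in $[e^{-1/\sigma},e^{1/\sigma}]$. This proves 1).

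In 2), the term $j=w$ vanishes. For $j<w$, let $r_j=Q^{-1}(j-\frac12)$. Then $t\Pr[Y\le j]=\E[\clip_{[0,t]}(r_j-Z)]$. Since $\db_j\in[0,t]$,
\begin{equation}
\label{eq:rj}
\big|t\Pr[Y\le j]-\db_j\big|\le|r_j-\db_j|+\sigma.
\end{equation}
Let $I$ be uniform on $[w-1]$ and independent of $Z$, so that $Q/(w-1)$ is the distribution function of $\db_I+Z$. On the interval $(\frac{j-1}{w-1},\frac{j}{w-1})$, the quantile function of $\db_I$ equals $\db_j$. That of $\db_I+Z$ is increasing and equals $r_j$ at the midpoint. The two therefore differ by at least $|r_j-\db_j|$ on half of the interval. On the real line, the quantile coupling minimizes the expected $p^{\text{th}}$ power of the distance \cite[Sec.~2.2]{villani}. Hence,
\[
\frac{\sum_{j<w}|r_j-\db_j|^p}{2(w-1)}\le\E|Z|^p=\Gamma(p+1)\sigma^p\le(p\sigma)^p.
\]
Together with \eqref{eq:rj} and Minkowski's inequality, this proves 2).
\end{proof}

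\begin{corollary}
\label{cor:opt}
For $0<\varepsilon\le1$ and $p\in[1,\infty]$, the least $\ell_p$-bias of a consistent $\varepsilon$-DP mechanism is $\Theta(\min\{p,\log K,\varepsilon N\}/\varepsilon)$.
\end{corollary}
\begin{proof}
Run the $(2/\varepsilon)$-sampler on $\mathbf{c}$, and output $h_j=N\cdot\ind{Y\le j}$. Changing one sample moves all cumulative counts in the same direction, by at most $1$. By Lemma~\ref{lem:sampler}, the mechanism is $\varepsilon$-DP, with $B_p\le6p/\varepsilon$. For large $p$, we use
\begin{equation}
\label{eq:largep}
|\mathbf{v}|_p\le|\mathbf{v}|_\infty\le e\,|\mathbf{v}|_{p_0},\quad p_0:=\max\{1,\log K\}.
\end{equation}
Also, $B_p\le N$ for any consistent mechanism. Theorem~\ref{thm:lower} gives the converse.
\end{proof}

\begin{remark}
If the bins are equally spaced in $[0,1]$, the case $p=1$ says that the law of this $\varepsilon$-DP sample is within $1$-Wasserstein distance $6/(\varepsilon N)$ of the binned empirical distribution, however large $K$ is.
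\end{remark}

\section{Consistent DP CDFs With Small Bias\\ and Small $\ell_2$-Error}
\label{sec:main}
We now convert any symmetric mechanism $A$ into a consistent one, using an additional budget $\eta\in(0,1]$. We cut the bins into segments, each holding about $\log K/\eta$ samples apart from one possibly heavy bin. At the ends of the segments, we compute unbiased estimates that are increasing with high probability. Within a segment, we interpolate using one private sample.

Set $\sigma=14/\eta$ and $\lambda=4\sigma\log K$. Let $Z^1_j,\ldots,Z^6_j$, for $j\in[K]$, be i.i.d.\ $\Lap(\sigma)$ variables, and let $\xi$ be the largest of their $6K$ absolute values. The mechanism $M^{A,\eta}$ consists of four steps, with all sources of randomness independent.

\emph{Step 1 (Segments).} As in \cite{dnrr}, cut the bins into stretches from left to right. If the $s^{\text{th}}$ stretch starts at bin $a$, close it at the first $j\ge a$ such that
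\[
c_a+\cdots+c_j+Z^1_j\ge6\lambda+Z^2_s,
\]
and call this bin its \emph{pivot} $q_s$. The closed stretches are the segments, except that a final stretch that never closes is appended to the last segment. If no stretch closes, $[K]$ is the only segment, with pivot $K$. Denote the segments by $I_s=\{b_{s-1}+1,\ldots,b_s\}$, where $0=b_0<\cdots<b_S=K$.

\emph{Step 2 (Local measurements).} For $s\in[S]$, define
\begin{gather*}
m_s=\cb_{b_s}-\cb_{b_{s-1}},\qquad t_s=m_s-c_{q_s},\\
a_s=\frac{1}{|I_s|}\sum_{j\in I_s}(\cb_j-\cb_{b_{s-1}}).
\end{gather*}
Compute $\widehat m_s=m_s+Z^3_s$, $\widehat a_s=a_s+Z^4_s$, and
\[
\alpha_s=\clip_{[0,1]}\left(\frac{t_s+Z^5_s}{m_s+Z^6_s}\right).
\]
Further, draw $Y_s\in I_s$ by running the $\sigma$-sampler on the histogram of $I_s$, with the count of the pivot set to zero.

\emph{Step 3 (Anchors).} Run $A$, and let $A_s$ be the mean of $A(\D)$ over $I_s$. Set $\tilde m_s=\widehat m_s+(N-\sum_r\widehat m_r)/S$. Let $T_0,\ldots,T_S$ solve the convex quadratic program
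\begin{align}
&\text{minimize}\quad\sum_{s=1}^S|I_s|\,(T_{s-1}+\widehat a_s-A_s)^2\notag\\
&\text{subject to:}\ \ T_0=0,\ T_S=N,\notag\\
&\qquad\qquad\ \ |T_s-T_{s-1}-\tilde m_s|\le2\lambda,\ s\in[S].\tag{O}\label{eq:qp}
\end{align}
The partial sums of the $\tilde m_s$ are feasible, and the objective is strictly convex in $T_1,\ldots,T_{S-1}$. The solution therefore exists and is unique.

\emph{Step 4 (Interpolation).} For $j\in I_s$, let
\begin{align*}
\psi_j&=\alpha_s\ind{Y_s\le j}+(1-\alpha_s)\ind{q_s\le j},\\
g_j&=T_{s-1}+(T_s-T_{s-1})\psi_j.
\end{align*}
Set $g'_j=\clip_{[0,N]}(\max_{i\le j}g_i)$. Draw a single $V\sim\mathrm{Unif}[0,1)$, and output $h_j=\lfloor g'_j+V\rfloor$, for $j\in[K]$.

Since $g_K=N$, the output is consistent. Note that \eqref{eq:qp} does not impose monotonicity. Its constraints are two-sided, which is what will keep the anchors unbiased.

\begin{lemma}
\label{lem:privacy}
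If $A$ is $\varepsilon_0$-DP, then $M^{A,\eta}$ is $(\varepsilon_0+\eta)$-DP.
\end{lemma}
\begin{proof}
Steps 1 and 2 are defined for histograms of any total. We show that adding one sample changes the probability of any of their outcomes by a factor of at most $e^{7/\sigma}$, in either direction.

The probability of a given list of closing bins is a product over the stretches. Only the factor of the stretch $s$ containing the new sample changes. If some noise values produce this stretch without the sample, they produce it with the sample once $Z_s^2$ is raised by $1$. Conversely, if they produce it with the sample, they produce it without the sample once $Z^1_j$ is raised by $1$ at the closing bin $j$, if there is one. Thus, Step 1 costs $1/\sigma$.

Given the segments and pivots, the new sample affects one segment. It changes four Laplace-perturbed quantities by at most $1$ each, which costs $4/\sigma$. By Lemma~\ref{lem:sampler}, the sampler costs $2/\sigma$.

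Replacing a sample is a removal followed by an addition, so Steps 1 and 2 are $(14/\sigma)$-DP. The rest is a post-processing of their outputs and $A(\D)$.
\end{proof}

Let $\mathcal{P}$ denote the outcome of Step 1, and let $u_s:=T_s-\cb_{b_s}$ be the error of the $s^{\text{th}}$ anchor. By the closing rule,
\begin{equation}
\label{eq:mass}
t_s\le12\lambda+4\xi,\quad\text{and}\quad m_s\ge6\lambda-2\xi\ \text{ if } S\ge2.
\end{equation}
Here, the bins before the pivot and the appended stretch each contribute at most $6\lambda+2\xi$ to $t_s$.

\begin{lemma}
\label{lem:anchors}
Let $A$ be symmetric. Then $|u_s-u_{s-1}|\le2\lambda+2\xi$ and $\E[u_s\mid\mathcal{P}]=0$, for all $s$. Furthermore, if $\xi\le\lambda$, then $T_0\le\cdots\le T_S$ and
\begin{equation}
\label{eq:anchorerr}
\Big(\frac1K\sum_{s}|I_s|\,u_{s-1}^2\Big)^{1/2}\le|A(\D)-\cbv|_2+\lambda.
\end{equation}
\end{lemma}
\begin{proof}
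Let $\zeta_s$ be the mean of $A(\D)-\cbv$ over $I_s$, and let $\tilde Z_s=Z^3_s-\frac1S\sum_{r\le S}Z^3_r$. In the variables $u_s$, the problem \eqref{eq:qp} minimizes
\[
\sum_s|I_s|\,\big(u_{s-1}-(\zeta_s-Z^4_s)\big)^2
\]
subject to $u_0=u_S=0$ and $|u_s-u_{s-1}-\tilde Z_s|\le2\lambda$. As $|\tilde Z_s|\le2\xi$, the first claim follows, and each $u_s$ is integrable.

Negating $(\boldsymbol{\zeta},\mathbf{Z}^3,\mathbf{Z}^4)$ negates the unique solution. Given $\mathcal{P}$, this negation preserves the joint distribution. Hence, $\E[u_s\mid\mathcal{P}]=0$.

Now suppose that $\xi\le\lambda$. If $S\ge2$, then \eqref{eq:mass} gives $T_s-T_{s-1}=m_s+u_s-u_{s-1}\ge4\lambda-4\lambda=0$; the case $S=1$ is trivial. Moreover, $\mathbf{u}=\mathbf{0}$ is feasible. Projection onto a closed convex set containing the origin does not increase the (weighted) Euclidean norm, so
\[
\sum_s|I_s|\,u_{s-1}^2\le\sum_s|I_s|\,(\zeta_s-Z^4_s)^2.
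\]
The triangle and Jensen inequalities now give \eqref{eq:anchorerr}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $A$ be a symmetric $\varepsilon_0$-DP mechanism, and let $0<\eta\le1$. Then $M=M^{A,\eta}$ is consistent and $(\varepsilon_0+\eta)$-DP. For all $p\in[1,\infty]$ and all $\D$,
\begin{align*}
B_p(M)&=O\big(\min\{p,\log K,\eta N\}/\eta\big),\\
R(M;\D)&\le R(A;\D)+O(\log K/\eta).
\end{align*}
\end{theorem}
\begin{proof}
Only the two bounds remain to be shown. For $j\in I_s$, let $\db_j$ be the number of samples in the non-pivot bins of $I_s$ up to $j$. Then $\cb_j-\cb_{b_{s-1}}=\db_j+(m_s-t_s)\ind{q_s\le j}$, and therefore
\begin{equation}
\label{eq:decomp}
g_j-\cb_j=u_{s-1}+(u_s-u_{s-1})\psi_j+\omega_j,
\end{equation}
where
\begin{align*}
\omega_j={}&(m_s\alpha_s-t_s)\big(\ind{Y_s\le j}-\ind{q_s\le j}\big)\\
&+t_s\ind{Y_s\le j}-\db_j.
\end{align*}
We claim that
\begin{equation}
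\label{eq:alpha}
|m_s\alpha_s-t_s|\le2|Z^5_s|+2|Z^6_s|.
\end{equation}
If $|Z_s^6|\ge m_s/2$, this holds because the left side is at most $m_s$. Otherwise, since clipping moves the ratio towards $t_s/m_s\in[0,1]$, the left side is at most $|m_sZ^5_s-t_sZ^6_s|/(m_s+Z^6_s)$, and \eqref{eq:alpha} again follows.

By \eqref{eq:mass} and \eqref{eq:alpha}, we have $|\omega_j|\le12\lambda+8\xi$. Lemma~\ref{lem:anchors} then yields
\begin{equation}
\label{eq:local}
|g_j-\cb_j-u_{s-1}|\le14\lambda+10\xi.
\end{equation}

We next dispose of the event $\xi>\lambda$. Let $\Delta:=14K\xi\cdot\ind{\xi>\lambda}$. On this event, $|u_{s-1}|\le4(K-1)\xi$, so \eqref{eq:local} gives $|\mathbf{g}-\cbv|_\infty\le\Delta$. Since $\cbv$ is non-decreasing with entries in $[0,N]$, also $|\mathbf{g}'-\cbv|_\infty\le\Delta$. Summing over the $6K$ noise variables,
\[
\E[\Delta^2]\le(14K)^2\cdot6K\cdot e^{-\lambda/\sigma}(\lambda^2+2\lambda\sigma+2\sigma^2)=O(\sigma^2).
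\]
If instead $\xi\le\lambda$, the anchors are non-decreasing, so $\mathbf{g}'=\mathbf{g}$.

Consider now the bias. Given $\mathcal{P}$, the vector $\mathbf{u}$ depends only on $(A(\D),\mathbf{Z}^3,\mathbf{Z}^4)$, and is thus independent of $\boldsymbol{\psi}$. By Lemma~\ref{lem:anchors}, the first two terms of \eqref{eq:decomp} have conditional mean zero. Hence, using \eqref{eq:alpha},
\[
\big|\E[g_j\mid\mathcal{P}]-\cb_j\big|\le4\sigma+\big|t_s\Pr[Y_s\le j\mid\mathcal{P}]-\db_j\big|.
\]
Applying Lemma~\ref{lem:sampler} in each segment and averaging over $\mathcal{P}$, we get $|\E[\mathbf{g}]-\cbv|_p\le7p\sigma$ for finite $p$. Further, $\E[\mathbf{h}]=\E[\mathbf{g}']$ and $|\mathbf{g}'-\mathbf{g}|_\infty\le2\Delta$. Thus, $B_p(M)=O(p\sigma)$. The other two terms of the minimum come from \eqref{eq:largep} and $B_p(M)\le N$.

For the error, \eqref{eq:anchorerr} and \eqref{eq:local} show that, in all cases,
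\[
|\mathbf{h}-\cbv|_2\le|A(\D)-\cbv|_2+25\lambda+\Delta+1.
\]
Minkowski's inequality completes the proof.
\end{proof}

Any unbiased linear estimate computed from Laplace measurements is symmetric. Suppose that such a mechanism has error $(a+o(1))\log^{3/2}K/\varepsilon$ as $K\to\infty$, as in \cite{rts,apst,ak}. Fix $\gamma\in(0,1)$, and take $\varepsilon_0=(1-\gamma)\varepsilon$ and $\eta=\gamma\varepsilon$. We obtain a consistent $\varepsilon$-DP mechanism with leading constant at most $a/(1-\gamma)$, whose bias is optimal up to a factor $O(1/\gamma)$ for all $p$ at once.

For worst-case guarantees that hold for all $N$, symmetry is no restriction. Let
\[
R^\star(K,\varepsilon):=\sup_N\ \inf_M R(M),
\]
where the infimum is over \emph{all} $\varepsilon$-DP mechanisms, consistent or not. Appendix~\ref{app:sym} shows, by a known averaging argument, that some symmetric $\varepsilon$-DP mechanism has error at most $R^\star(K,\varepsilon)$. This gives the following.

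\begin{corollary}
\label{cor:minimax}
For $0<\varepsilon\le1$ and $0<\gamma<1$, there is a consistent $\varepsilon$-DP mechanism whose $\ell_p$-bias is within a factor $O(1/\gamma)$ of the optimum for every $p\in[1,\infty]$, and whose error is at most $R^\star(K,(1-\gamma)\varepsilon)+O(\log K/(\gamma\varepsilon))$.
\end{corollary}

\begin{remark}
Suppose that $\varepsilon N\ge2$ and $K>K_0:=\lceil(\varepsilon N)^2\rceil$. One may first merge the bins into $K_0$ consecutive groups whose sizes differ by at most $1$. Replacing each $\cb_j$ by its value at the end of its group changes $\cbv$ by at most $N\sqrt{2/K_0}=O(1/\varepsilon)$ in $|\cdot|_2$. Theorem~\ref{thm:main}, applied to a tree on the groups, then gives $\ell_2$-bias $O(1/\varepsilon)$ with error $O(\log^{3/2}(\varepsilon N)/\varepsilon)$. The latter is the error rate of \cite{bsv}.
\end{remark}

\section{Limits of Post-Processing for Consistency}
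\label{sec:post}
We now return to the design of \cite{rts}, in which the measurements are fixed in advance and consistency is enforced afterwards. We allow the post-processing to be any randomized map, which may depend on $G$, $K$, $N$, and $\varepsilon$.

\begin{theorem}
\label{thm:post}
Let $0<\varepsilon\le1$, let $n:=\min\{K,\varepsilon N\}$ exceed a sufficiently large absolute constant, and let $L:=\log n$. Let $M$ be a consistent mechanism obtained by post-processing the measurements of an $\varepsilon$-strategy $G$.
\begin{enumerate}
\item If $G$ is an interval strategy, then
\[
B_1(M)=\Omega\left(\frac{L}{\varepsilon\log\log(\varepsilon N)}\right).
\]
\item For arbitrary $G$,
\[
B_1(M)=\Omega\left(\frac{L}{\varepsilon\log(L+\varepsilon R(M))}\right).
\]
\end{enumerate}
\end{theorem}

In particular, by 2), a post-processed strategy can have bias $O(1/\varepsilon)$ only if its error is at least $n^{\Omega(1)}/\varepsilon$.

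The idea of the proof is that a fixed strategy must share its budget among about $L$ length scales. At a scale that receives little budget, nearly $L/\varepsilon$ samples can be moved within a cell while changing likelihoods by only a constant factor. A \emph{non-negative} estimate of their number cannot then have the right mean in both cases. The main work is to show that rows belonging to other scales are of no help.

\begin{proof}
Write $R=R(M)$. Set $\rho=\log^4(\varepsilon N)$ in case 1), and $\rho=(L+\varepsilon R)^6$ in case 2). Let
\[
\beta:=\frac{6\log\rho}{L}.
\]
We must show that $B_1(M)=\Omega(1/(\beta\varepsilon))$. If $32\beta>1$, this follows from Theorem~\ref{thm:lower}. Otherwise, $m:=\lfloor1/(32\beta\varepsilon)\rfloor$ satisfies
\begin{equation}
\label{eq:m}
\frac12\le\frac{1}{64\beta}\le\varepsilon m\le\frac{L}{192},
\end{equation}
and it suffices to show that $B_1(M)=\Omega(m)$.

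Since $N$ is public, subtracting $G_K$ from every column only shifts $\mathbf{y}$ by a known vector. We may thus assume that $G_K=0$ and $\lVert G_x\rVert_1\le\varepsilon$ for all $x$. In case 1), each row still changes its value at most twice.

\emph{Step 1 (Choosing a scale).} Let $K'$ be the power of two in $(K/2,K]$. Give row $r$ the weight
\[
\mu_r:=\frac{1}{\varepsilon K'}\sum_{x\le K'}|G_{rx}|,
\]
so that $\sum_r\mu_r\le1$. For a power of two $J\le\sqrt n$, call row $r$ \emph{coarse} if $J\mu_r>\rho$, \emph{fine} if $J\mu_r<1/\rho$, and \emph{matched} otherwise. There are at least $\frac12\log_2n$ choices of $J$, and each row is matched for at most $3\log_2\rho$ of them. We can therefore fix $J$ such that the matched rows have total weight at most $\beta$. There are at most $J/\rho$ coarse rows.

Split $[K']$ into $J$ equal consecutive cells, and each cell into four equal quarters. Let $\nu(x)$ be the sum of $|G_{rx}|$ over the matched rows; its mean over $[K']$ is at most $\beta\varepsilon$. Call a cell \emph{good} if the mean of $\nu$ on it is at most $4\beta\varepsilon$ and, in case 1), every coarse row is constant on it. At most $J/4+2J/\rho\le J/2$ cells are not good.

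In a good cell $i$, let $\mathcal{S}_i^1$ and $\mathcal{S}_i^0$ consist of the bins $x$ with $\nu(x)\le32\beta\varepsilon$ in the second and fourth quarters, respectively. By Markov's inequality, each set contains at least half of its quarter. Hence, if $x$ is uniform on either set, then
\begin{equation}
\label{eq:sets}
\nu(x)\le\frac1m,\quad\text{and}\quad\E|G_{rx}|\le\frac{8\varepsilon}{\rho}\ \text{ for fine } r.
\end{equation}
We now draw a random dataset. For each good cell $i$, independently pick a fair bit $\theta_i$, and then $m$ i.i.d.\ uniform samples from $\mathcal{S}_i^{\theta_i}$. This uses at most $Jm\le\sqrt n L/\varepsilon\le N$ samples. Put the others in bin $K$. We write $\E_i^v$ for expectation given $\theta_i=v$, and $\mathrm{avg}_i$ for the average over good cells.

\emph{Step 2 (Matched and fine rows).} Let $\mathbf{y}'$ consist of the matched and fine measurements. We claim that for every $[0,1]$-valued function $f$ of $\mathbf{y}'$ and of the bits other than $\theta_i$,
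\begin{equation}
\label{eq:noncoarse}
\E_i^1[f]\le e^4\,\E_i^0[f]+\delta,\quad\delta:=3Le^{-\rho/L^2}.
\end{equation}
Consider first one sample $x$, uniform on $\mathcal{S}_i^0$ or on $\mathcal{S}_i^1$. On the matched and fine rows, let $\Psi$ be the density of $\mathbf{Z}+G_x$ relative to that of $\mathbf{Z}$, with $x$ averaged out. We always have $|\Psi-1|\le e^\varepsilon-1\le2\varepsilon$. By \eqref{eq:sets}, $\Psi$ is within a factor $e^{\pm1/m}$ of
\[
F(\mathbf{z}):=\E_x\exp\Big(\sum_{r\text{ fine}}\big(|z_r|-|z_r-G_{rx}|\big)\Big),
\]
and $\E[F(\mathbf{Z})]=1$. Changing $z_r$ changes $F$ by at most $\tau_r:=2e\,\E|G_{rx}|$. Since $\sum_r\E|G_{rx}|\le\varepsilon$, \eqref{eq:sets} gives $\sum_{r\text{ fine}}\tau_r^2\le32e^2\varepsilon^2/\rho$. McDiarmid's inequality \cite{mcdiarmid} and \eqref{eq:m} then yield
\[
\Pr\Big[|F(\mathbf{Z})-1|>\frac1{2m}\Big]\le2e^{-\rho/(64e^2\varepsilon^2m^2)}\le2e^{-\rho/L^2}.
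\]
Outside this event, $e^{-2/m}\le\Psi\le e^{2/m}$. Hence, the expectations of a $[0,1]$-valued function with and without the sample are each at most $e^{2/m}$ times the other, plus $4\varepsilon e^{-\rho/L^2}$. This remains true after conditioning on all other samples and bits, which only translates $\mathbf{y}'$.

Now remove the $m$ samples from $\mathcal{S}_i^1$ one at a time, and then insert $m$ samples from $\mathcal{S}_i^0$. These $2m$ steps give the factor $e^4$, and an additive term of at most $8e^4\varepsilon m\,e^{-\rho/L^2}\le\delta$. This proves \eqref{eq:noncoarse}.

\emph{Step 3 (Coarse rows).} Let $\mathbf{y}''$ consist of the coarse measurements. We show that every $[0,1]$-valued function $f$ of the whole vector $\mathbf{y}$ obeys
\begin{equation}
\label{eq:all}
\E_i^1[f]\le e^4\,\E_i^0[f]+\delta_i,
\end{equation}
where $\delta_i=\delta$ in case 1), and $\mathrm{avg}_i\,\delta_i\le\delta+O(\sqrt{L/\rho})$ in case 2).

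In case 1), the coarse rows are constant on each good cell, and each good cell holds exactly $m$ samples. So $\mathbf{y}''$ is independent of $(\mathbf{y}',\boldsymbol{\theta})$, and \eqref{eq:noncoarse} applies.

In case 2), we use standard facts about mutual information \cite{cover}. Each $|(G\mathbf{c})_r|$ is at most $\varepsilon Jm\le n$. The Laplace distribution maximizes differential entropy for a given first absolute moment. Thus, the entropy of $y_r$ exceeds that of $Z_r$ by at most $\log(1+n)\le2L$, and
\[
I(\boldsymbol{\theta};\mathbf{y}''\mid\mathbf{y}')\le I(\mathbf{c};\mathbf{y}''\mid\mathbf{y}')\le2LJ/\rho.
\]
By the chain rule, the numbers $\kappa_i:=I(\theta_i;\mathbf{y}''\mid\mathbf{y}',\theta_{<i})$ have average at most $4L/\rho$.

Replace $\mathbf{y}''$ by a fresh draw from its conditional law given $(\mathbf{y}',\theta_{<i})$. By Pinsker's inequality, this changes the law of $(\theta_{\le i},\mathbf{y})$ by at most $\sqrt{\kappa_i/2}$ in total variation. Given either value of the fair bit $\theta_i$, the change is at most $\sqrt{2\kappa_i}$. After the replacement, $f$ is a randomized function of $(\mathbf{y}',\theta_{<i})$, to which \eqref{eq:noncoarse} applies. So \eqref{eq:all} holds with $\delta_i=\delta+(1+e^4)\sqrt{2\kappa_i}$, and the bound on the average follows by concavity.

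\emph{Step 4 (Using consistency).} Let $X_i$ be the mean of the output over the third quarter of cell $i$, minus its mean over the first quarter. (A similar statistic is used in \cite{hl}.) By consistency, $0\le X_i\le N$. The same statistic computed from $\cbv$ equals $m\theta_i$. The quarters are disjoint, and each has at least $K/(8J)$ bins. So, for every fixed dataset in our construction,
\begin{align*}
\sum_i\big|\E[X_i]-m\theta_i\big|&\le8J\,B_1(M),\\
\sum_i\E\big[(X_i-m\theta_i)^2\big]&\le16JR^2.
\end{align*}
Since the bits are fair and at least $J/2$ cells are good,
\begin{align}
\mathrm{avg}_i\big(\E_i^0[X_i]+|m-\E_i^1[X_i]|\big)&\le32B_1(M),\label{eq:b}\\
\mathrm{avg}_i\,\E_i^1\big[(X_i-m)^2\big]&\le64R^2.\label{eq:v}
\end{align}
For $T>0$, apply \eqref{eq:all} to $f=\E[\min\{X_i/T,1\}\mid\mathbf{y}]$. Combining the result with \eqref{eq:b}, we obtain
\[
m\le32e^4B_1(M)+T\,\mathrm{avg}_i\,\delta_i+\mathrm{avg}_i\,\E_i^1[(X_i-T)_+].
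\]
It remains to choose $T$ so that each of the last two terms is at most $m/4$.

In case 1), take $T=N$, so that the last term vanishes. As $L\le\log(\varepsilon N)$, we have $\delta\le3Le^{-\log^2(\varepsilon N)}\le1/(8\varepsilon N)$ for large $n$. By \eqref{eq:m}, $N\delta\le m/4$.

In case 2), take $T=m+64R^2/m$. The inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, and \eqref{eq:v} bound the last term by $m/4$. Moreover, $T/m\le1+256\varepsilon^2R^2$ by \eqref{eq:m}, while $\mathrm{avg}_i\,\delta_i=O((L+\varepsilon R)^{-5/2})$. Their product is at most $1/4$ for large $n$.

In both cases, $B_1(M)\ge m/(64e^4)$, as required.
\end{proof}

The next result, proved in Appendix~\ref{app:iso}, shows that both parts of Theorem~\ref{thm:post} are tight up to a factor $O((\log\log K)^2)$, when $K$ is a power of two and $\log K$ and $\log(\varepsilon N)$ are of the same order. It uses isotonic regression, the real-valued counterpart of the $\ell_2$ post-processing in \cite{rts}.

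\begin{proposition}
\label{prop:iso}
Let $K\ge4$ be a power of two and $0<\varepsilon\le1$. The binary tree mechanism with equal budgets, followed by isotonic regression, clipping to $[0,N]$, and randomized rounding, is a consistent $\varepsilon$-DP mechanism $M$ with $R(M)=O(\log^{3/2}K/\varepsilon)$ and
\[
B_1(M)=O(\log K\cdot\log\log K/\varepsilon).
\]
\end{proposition}

\section{Conclusion}
For $\varepsilon\le1$, we determined the least bias of a consistent $\varepsilon$-DP CDF in every $\ell_p$-norm, up to absolute constants. We showed that this order of bias is compatible with the error of any symmetric mechanism, up to a small loss of budget and an additive $O(\log K/\varepsilon)$. When $\log K$ and $\log(\varepsilon N)$ are comparable, post-processing a fixed tree misses the optimal $\ell_1$- and $\ell_2$-bias by a nearly logarithmic factor, whatever its shape and budgets.

We have not optimized the constants, and we make no claim of a numerical gain for small $K$. It would be interesting to close the $(\log\log K)^2$ gap in Section~\ref{sec:post}, and to decide whether the second part of Theorem~\ref{thm:post} needs its dependence on the error. Strategies that are drawn at random, independently of the data, are not covered by that theorem and are another direction for future work.

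\appendices
\section{Proof of Corollary \ref{cor:minimax}}
\label{app:sym}
By Theorems~\ref{thm:lower} and~\ref{thm:main}, it suffices to construct, for every $\varepsilon$, a symmetric $\varepsilon$-DP mechanism with error at most $R^\star=R^\star(K,\varepsilon)$. The argument is a version of the reduction to data-independent noise in \cite{bdkt}.

\begin{proof}
The Laplace mechanism shows that $R^\star<\infty$. For $k\ge1$, let $N=Kk$, and let $M_k$ be $\varepsilon$-DP with $R(M_k)\le R^\star+1/k$. By permuting its input uniformly at random, we may assume that $M_k$ depends only on the histogram. Draw $c_1,\ldots,c_{K-1}$ independently and uniformly from $[k]$, put the remaining samples in bin $K$, and let $\mathbf{W}_k=M_k(\mathbf{c})-\cbv$.

Fix two bins. Moving one sample from the first to the second adds a fixed vector $\mathbf{v}$ to $\cbv$, and changes the law of $\mathbf{c}$ by at most $2/k$ in total variation. Hence, for continuous $f:\mathbb{R}^K\to[0,1]$,
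\[
\E f(\mathbf{W}_k)\le e^\varepsilon\big(\E f(\mathbf{W}_k+\mathbf{v})+2/k\big).
\]
The $\mathbf{W}_k$ have bounded second moments. So a subsequence converges in law to some $\mathbf{W}$ with $\E|\mathbf{W}|_2^2\le(R^\star)^2$ and $\E f(\mathbf{W})\le e^\varepsilon\E f(\mathbf{W}+\mathbf{v})$, for all such $f$ and $\mathbf{v}$. By regularity, the inequality extends to indicators of Borel sets. Thus, $\cbv+\mathbf{W}$ is $\varepsilon$-DP, for every $N$. The set of vectors $\mathbf{v}$ is closed under negation, so $\cbv-\mathbf{W}$ is $\varepsilon$-DP too. Choosing the sign by a fair coin gives the required mechanism.
\end{proof}

\section{Proof of Proposition \ref{prop:iso}}
\label{app:iso}
\begin{proof}
Let $K=2^H$ and $\sigma=2H/\varepsilon$. The tree estimates are $y_j=\cb_j+z_j$, for $0\le j<K$, with $z_0=0$. Grouping the noise by level gives $\mathbf{z}=\sum_{i=1}^H\mathbf{z}^{(i)}$. Here, $\mathbf{z}^{(i)}$ is constant on the dyadic blocks of $\{0,\ldots,K-1\}$ of length $2^{H-i}$. Its values on distinct blocks are independent, and each is either $0$ or $\Lap(\sigma)$.

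Let $\mathbf{f}$ be the isotonic regression of $\mathbf{y}$. The mechanism clips $f_1,\ldots,f_{K-1}$ to $[0,N]$, appends $N$, and rounds as in Step 4 of Section~\ref{sec:main}, which preserves expectations. We use two standard facts \cite[Ch.~1]{rwd}.
\begin{enumerate}
\item Since $\cbv$ is non-decreasing, $\lVert\mathbf{f}-\cbv\rVert_p\le\lVert\mathbf{z}\rVert_p$ for $p\in\{2,\infty\}$, with indices in $\{0,\ldots,K-1\}$.
\item Let $[a^*,b^*]$ be a maximal interval on which $\mathbf{f}$ is constant. Its value there is at most the mean of $\mathbf{y}$ on any $[a^*,b]$, and at least the mean of $\mathbf{y}$ on any $[a,b^*]$.
\end{enumerate}
The first fact gives the bound on $R(M)$.

Let $\xi$ be the largest absolute value among the $K-1$ noise variables used, and let $\Lambda=3H\sigma\log K$. To each index $j$, we attach four deterministic objects:
\begin{itemize}
\item its \emph{run} $\mathcal{R}_j=\{k:\lfloor\cb_k/\sigma\rfloor=\lfloor\cb_j/\sigma\rfloor\}$;
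\item the largest $w_j\ge1$ with $[j-w_j+1,j+w_j-1]\subseteq\mathcal{R}_j$;
\item the interval $\mathcal{W}_j=\{k:|\cb_k-\cb_j|\le2\Lambda\}\supseteq\mathcal{R}_j$;
\item the smallest dyadic block $\mathcal{I}_j\supseteq\mathcal{W}_j$, of length $2^{H-k_j}$.
\end{itemize}
The levels $i\le k_j$ contribute a common value $z_j^\circ$ throughout $\mathcal{I}_j$, and $\E[z_j^\circ]=0$. Let $\Xi_{ij}$ be the largest absolute mean of $\mathbf{z}^{(i)}$ over intervals of length at least $w_j$ that end at $j+w_j-1$ or start at $j-w_j+1$.

Suppose that $\xi\le3\sigma\log K$. Then $\lVert\mathbf{z}\rVert_\infty\le\Lambda$, so by the first fact the constant interval of $\mathbf{f}$ around $j$ lies in $\mathcal{W}_j$. The second fact, with $b=j+w_j-1$ and $a=j-w_j+1$, gives
\begin{equation}
\label{eq:iso}
|f_j-\cb_j-z_j^\circ|\le\sigma+\sum_{i>k_j}\Xi_{ij}.
\end{equation}
Clipping moves $f_j$ by at most $|f_j-\cb_j|$, and only if $\cb_j$ is within $\Lambda$ of $0$ or $N$. For such $j$, the interval $\mathcal{W}_j$ contains $0$ or $K-1$. Then
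\[
\E|z_j^\circ|\le\sigma k_j\le\sigma\log_2\frac{K}{\min\{j+1,K-j\}},
\]
and the right side has mean $O(\sigma)$ over $j$. The event $\xi>3\sigma\log K$ contributes $O(H\,\E[\xi\ind{\xi>3\sigma\log K}])=O(\sigma)$ to the bias. It thus suffices to show that the expected right side of \eqref{eq:iso} has mean $O(\sigma\log H)$ over $j$.

Consider a level with block length $\ell$. The sum of $\mathbf{z}^{(i)}$ over an interval of length $x$ has variance at most $2\sigma^2x\ell$. Apply Doob's maximal inequality to the lengths between $2^u\max\{w_j,\ell\}$ and $2^{u+1}\max\{w_j,\ell\}$, and sum over $u\ge0$. Intervals shorter than $\ell$ meet at most two blocks. Together, these give $\E[\Xi_{ij}]=O(\sigma\min\{1,\sqrt{\ell/w_j}\})$, and so
\[
\sum_{i>k_j}\E[\Xi_{ij}]=O\big(\sigma(1+\log(|\mathcal{I}_j|/w_j))\big).
\]
Finally, write
\[
\frac{|\mathcal{I}_j|}{w_j}=\frac{|\mathcal{I}_j|}{|\mathcal{W}_j|}\cdot\frac{|\mathcal{W}_j|}{|\mathcal{R}_j|}\cdot\frac{|\mathcal{R}_j|}{w_j}.
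\]
If $|\mathcal{I}_j|>1$, then $\mathcal{W}_j$ meets both halves of $\mathcal{I}_j$. So the first factor is at most $1+\sum_{\mathcal{I}}|\mathcal{I}|/|j-\mathrm{mid}(\mathcal{I})|$, where the sum is over dyadic blocks $\mathcal{I}\ni j$ of length at least $2$, whose midpoints are half-integers. This has mean $O(H^2)$ over $j$. The second factor has mean $O(\Lambda/\sigma)=O(H^2)$, since an index belongs to $\mathcal{W}_j$ only for $j$ in $O(\Lambda/\sigma)$ runs. The logarithm of the third factor has mean $O(1)$ within each run. By Jensen's inequality, $\log(|\mathcal{I}_j|/w_j)$ has mean $O(\log H)$, which completes the proof.
\end{proof}
\end{document}
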